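# How much can online reinforcement learning gain from $L^p$ and partial coverage conditions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Viano and Cevher (2023) proposed two coverage conditions for online reinforcement learning with a Bellman-complete class $\mathcal F$. One bounds the $L^p$ norm of density ratios to a distribution $\mu$ with $\sum\sqrt\mu$ bounded. The other splits coverage into a partial coefficient $P_{\tt cov}$ and a rest coefficient $P_{\tt out}$. We determine the minimax regret under both, up to horizon and logarithmic factors, when the number of episodes $T$ exceeds a polynomial in the other parameters and $d=\log|\mathcal F|\gtrsim\log T$. For constant coverage parameters, the $L^p$ rate is
$$d^{\frac1{2p}}\sqrt T+d^{\frac{2p-2}{3p-2}}\,T^{\frac p{3p-2}} .$$
Their bound $\sqrt{dT}$ is therefore optimal at $p=2$, polynomially improvable for $p>2$, and unattainable for $p<2$. The partial/rest rate is $\sqrt{(P_{\tt cov}+P_{\tt out}^2)dT}$, which rules out the proposed trade-off. Both results use a construction in which the coverability of one step multiplies the log-size of the function class at the next step.

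## 1 Introduction

In online reinforcement learning (RL) with a large state space, the agent must explore and generalize at the same time. Xie et al. (2023) showed that this is possible whenever some distribution, unknown to the agent, dominates all occupancy measures up to a factor $C_{\tt cov}$. With a Bellman-complete class of log-size $d$, the GOLF algorithm (Jin et al., 2021) then has regret $\widetilde{\mathcal O}(H\sqrt{C_{\tt cov}dT})$ over $T$ episodes of length $H$.

Liu et al. (2023) studied other coverage conditions and stated bounds of the same form, with new coefficients in place of $C_{\tt cov}$. They gave no lower bounds. We ask what the best possible regret is under their conditions.

In Section 3 we develop two tools. The first is a version of GOLF that also tests each visited state-action pair separately, which can remove $d$ from the leading regret term on those pairs. The second is a family of MDPs on which $d$ cannot be removed.

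In Section 4 we combine them to find the minimax regret under $L^p$ coverage. The table gives the outcome, up to logarithms, when the horizon and coverage parameters are constant and $T$ is a large enough power of $d$.

| Range | Bound stated by Liu et al. | Minimax regret |
|---|---|---|
| $1<p<2$ | $\sqrt{dT}$ | $d^{\frac{2p-2}{3p-2}}T^{\frac p{3p-2}}$ |
| $p=2$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
| $p>2$ | $\sqrt{dT}$ | $d^{\frac1{2p}}\sqrt T$ |

In Section 5 we show that, in the worst case, the partial/rest condition gives nothing beyond the ordinary coverability that it implies.

**Technical contributions:** 1) A standard lower bound places independent bandits side by side. At $p=2$ this gives only $d^{1/4}\sqrt T$. We reach $\sqrt{dT}$ by hiding the effect of the best action on the graph of a random polynomial. 2) We combine tabular confidence intervals with GOLF, although GOLF is optimistic only at the initial state and the covering distribution is unknown.

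**Goal of this paper:** Our subject is the statistical dependence on $T$, $d$ and the coverage parameters. We do not optimize the dependence on $H$. Like GOLF, our algorithm is not computationally efficient.

## 2 Preliminaries and related work

**Notations:** The symbol $\lesssim$ hides absolute constants. For a measure $\sigma$ and a function $\phi$, let $\sigma[\phi]=\sum_x\sigma(x)\phi(x)$. We assume $T\ge2$ and put $\iota=\log(2HT)$.

### 2.1 Basic concepts

An episodic MDP has horizon $H$, a countable set of states at each step, and a fixed initial state $s_1$. Each state has a finite set of actions. A common action set is obtained by duplicating actions and restricting attention to policies that avoid the duplicates.

We write $x=(s,a)$ for a state-action pair. The transitions $\mathbb P_h(\cdot\mid x)$ and deterministic rewards $r_h(x)\ge0$ are unknown, and the rewards of a trajectory sum to at most 1. A policy $\pi$ is Markov and possibly randomized. It has values $V_h^\pi$ and occupancy measures $\rho_h^\pi(x)=\Pr^\pi[x_h=x]$. The optimal values are $V_h^\star$ and $Q^\star_h$. An agent that plays $\pi^1,\dots,\pi^T$ has
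$${\tt Regret}=\sum_{t=1}^T\big[V_1^\star(s_1)-V_1^{\pi^t}(s_1)\big].$$
For a function $f$ on pairs, let $V_f(s)=\max_af(s,a)$ and $\mathcal T_hf=r_h+\mathbb P_hV_f$.

### 2.2 Related works

**Upper bounds:** The closest results are those of Xie et al. (2023) and Liu et al. (2023). Later work treats density-ratio modeling (Amortila et al., 2024a), $L_1$-coverability (Amortila et al., 2024b), and partitions of the state space into offline and online parts (Tan and Xu, 2024). To our knowledge, no earlier bound improves the factor $\sqrt d$ under the conditions studied here. We reuse the potential argument of Xie et al. (2023) and the comparison with $V^\star$ of Azar et al. (2017). Truncating density ratios under a moment bound is also a known device; see Block and Polyanskiy (2023).

**Lower bounds:** The construction with independent bandits goes back to Auer et al. (2002) and Agarwal et al. (2012). Hiding structure in a large state space is a known source of hardness when Bellman completeness fails (Sekhari et al., 2021; Foster et al., 2022; Jia et al., 2023). We need a small complete class, and we obtain one from the limited independence of random polynomials (Joffe, 1974).

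### 2.3 Coverage conditions

Fix a policy class $\Pi$. The coverability of step $h$ is $C_h=\sum_x\sup_{\pi\in\Pi}\rho_h^\pi(x)$, and $C_{\tt cov}=\max_hC_h$.

**Definition 1 ($L^p$ coverage).** Let $1<p<\infty$. An MDP is *$(p,C,B)$-covered* if there are distributions $\mu_h$ such that, for all $h$ and $\pi\in\Pi$,
$$\sum_x\frac{\rho_h^\pi(x)^p}{\mu_h(x)^{p-1}}\le C^p,\qquad\sum_x\sqrt{\mu_h(x)}\le B .$$

**Remark:** This is Definition 3 of Liu et al. (2023) with both constants made explicit. Their $C_{\tt cw}$ corresponds to $C^p$, and they treat $B$ as a constant. They take $\mu$ to attain the infimum that defines $C_{\tt cw}$, but their proof uses only these two inequalities. Their Proposition 1 states the regret bound $\widetilde{\mathcal O}(H\sqrt{CdT})$ for every $p$.

**Definition 2 (partial/rest coverage).** Fix a reference policy $\bar\pi$, a radius $\zeta$ and a constant $c_1\ge1$. Let
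$$\mathcal M=\{\pi\in\Pi:\|\rho_h^\pi-\rho_h^{\bar\pi}\|_1\le\zeta\text{ for all }h\},\qquad\bar\rho_h=\sup_{\pi\in\mathcal M}\rho_h^\pi,\qquad\hat\mu_h=\bar\rho_h/\|\bar\rho_h\|_1 .$$
With norms taken in the counting measure, define
$$P_{\tt cov}=\max_h\|\bar\rho_h\|_1,\qquad P_{\tt out}^2=\sup_{h,\ \pi\in\Pi\setminus\mathcal M}\Big\|\frac{\rho_h^\pi}{\hat\mu_h}\,\mathbf 1\{\rho_h^\pi>c_1P_{\tt cov}\hat\mu_h\}\Big\|_2 .$$
An empty supremum is zero.

**Remark:** We let the indicator depend on $\pi$, as in the proof of Theorem 1 of Liu et al. (2023). Their displayed definition intersects these sets over $\pi\notin\mathcal M$. That can only reduce $P_{\tt out}$, so our lower bound applies to it too.

### 2.4 Basic assumptions

The agent is given a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions with $\log|\mathcal F|\le d$, where $d\ge1$. Set $\mathcal F_{H+1}=\{0\}$.

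**Assumption 1 (Bellman completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for every $h$. In particular, $Q^\star\in\mathcal F$.

The agent is not given $\mu$ or $\bar\pi$. Our upper bounds require only that $\Pi$ contain the greedy policies of $\mathcal F$, with ties broken in a fixed order. In our lower bounds, $\Pi$ is the class of all policies.

## 3 Warm-up: when does the size of the class matter?

### 3.1 GOLF with pointwise tests

GOLF keeps the functions whose total squared Bellman error on the data is small. Algorithm 1, given in Appendix A, also requires the empirical Bellman error to be at most $\sqrt{2\iota/N}$ at each pair visited $N$ times. This threshold does not depend on $d$. The next result is proved in Appendix B.1.

**Proposition 1.** For each $h$, fix a measure $\nu_h$ with $\|\nu_h\|_1\le v$ and a set $G_h$ of at most $A$ pairs. Let $\varphi_h^\pi=\rho_h^\pi\mathbf 1\{\rho_h^\pi>\nu_h\}$. Suppose that, for each $h$, every convex combination $\varphi$ of $\{\varphi_h^\pi:\pi\in\Pi\}$ satisfies
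$$\sum_{x\notin G_h}\varphi(x)\le\epsilon,\qquad\sum_{x\in G_h}\sqrt{\varphi(x)}\le\sqrt W .$$
Then, under Assumption 1, Algorithm 1 satisfies
$$\mathbb E\,{\tt Regret}\lesssim H\iota\sqrt{(dv+W)T}+H^2\iota^2dA+H\epsilon T+1 .$$

**Remark:** *i)* The algorithm does not use $\nu_h$ or $G_h$. Taking $\nu_h=\sup_\pi\rho_h^\pi$ recovers the bound of Xie et al. (2023). Taking $\nu_h=0$ in an MDP with $A$ pairs per step gives $\widetilde{\mathcal O}(H\sqrt{AT}+H^2dA)$.

*ii)* GOLF itself has no such guarantee. Take two actions with rewards $(\frac12,\frac12-\Delta)$, and a class whose most optimistic member is $(\frac12,\frac12+\Delta)$. Suppose the confidence radius is $\beta\le T$ and $\Delta=\frac12\sqrt{\beta/T}$. This member survives all $T$ episodes, so the regret is $\frac12\sqrt{\beta T}$. The usual radius satisfies $\beta\gtrsim d$.

### 3.2 The hidden-curve MDPs

We next show that the term $dA$ in Proposition 1 is needed. Let $q\in(0,1]$, and choose integers
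$$A\ge8,\qquad n\ge1,\qquad M\ge8n^2,\qquad L\ge\max\{M,4An\},\quad L\text{ a power of }2. \tag{1}$$
Let $\mathbb F$ be the field with $L$ elements. Fix a set $I\subseteq\mathbb F$ of size $M$ and a map $\chi:\mathbb F\to\{0,1\}$ that takes each value equally often. Put $Z=I\times\mathbb F$.

An MDP in the family is indexed by an action $a^\star\in\{1,\dots,A\}$ and two polynomials $g,\kappa$ over $\mathbb F$ of degree less than $n$. Its *curve* is $Z_g=\{(\alpha,g(\alpha)):\alpha\in I\}$. There is an absorbing sink with one action and no reward. An episode proceeds as follows.

1. The state $s_1$ has one action. It leads to a *hub* with probability $q$, and otherwise to the sink.
2. The hub has $A$ actions. Each $a\ne a^\star$ leads to a uniform point of $Z$. The action $a^\star$ leads to a uniform point of $Z$ or to a uniform point of $Z_g$, each with probability $\frac12$.
3. Each point of $Z$ has actions $0$ and $1$. Off the curve, either action wins with probability $\frac12$. At $(\alpha,g(\alpha))$, the action $\chi(\kappa(\alpha))$ wins and the other loses. A loss leads to the sink.
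4. A win leads to a state with one action, which pays 1 and moves to the sink. All other rewards are zero.

**Proposition 2.** There is one class $\mathcal F$ that satisfies Assumption 1 for every MDP in the family, with
$$|\mathcal F_1|,|\mathcal F_2|\le L^2,\qquad|\mathcal F_3|\le L^{2n},\qquad|\mathcal F_h|=1\quad(h\ge4).$$
In particular, $\log|\mathcal F|\le6n\log L$. If $qT\ge An$, every algorithm has $\mathbb E\,{\tt Regret}\ge An/512$ on some MDP in the family.

The proof is in Appendix B.2. Let $\omega$ be the sum of the uniform distributions on $Z$ and on $Z_g$. Then $\|\omega\|_1=2$, and every policy satisfies
$$\rho_3^\pi(z,a)\le q\,\omega(z)\qquad(z\in Z). \tag{2}$$
So step 3 has a large class but coverability at most 4, while step 2 has a small class but many actions. The agent pays for the product of the two.

**Corollary 1.** For infinitely many $T$ there is a family of MDPs with $H=4$ and a common Bellman-complete class such that
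$$\sum_h\sqrt{C_h\,T\log(T|\mathcal F_h|)}=\widetilde{\mathcal O}(T^{3/4}),$$
while every algorithm has expected regret at least $T/512$ on some member.

*Proof.* Take $q=1$, $n=A$, $T=A^2$, $M=8A^2$ and $L<16A^2$. Then $C_1=1$, $C_2=A$, $C_3\le4$ and $C_4\le2$. Apply Proposition 2. ∎

## 4 Minimax regret under $L^p$ coverage

Put $\theta=1-1/p$ and $K=C^{1/\theta}$, and define
$$D=\min\Big\{CB^{2/p}d^{\theta},\ B\sqrt{Kd},\ CB^{2\theta}d^{1/p}\Big\},\qquad\Psi=\sqrt{DT}+d\Big(\frac{CB^{2\theta}\,T}{d}\Big)^{\frac p{3p-2}} .$$
Our main result is proved in Appendix C.

**Theorem 1.** Let $1<p<\infty$ and $C,B\ge2$.

(a) On every $(p,C,B)$-covered MDP that satisfies Assumption 1, Algorithm 1 has
$$\mathbb E\,{\tt Regret}\lesssim H^2\iota^2\,\Psi .$$

(b) Let $H\ge4$, $d\ge20\log T$ and $T\ge(KBd)^{10}$. There are a class with $\log|\mathcal F|\le d$ and a family of $(p,C,B)$-covered MDPs satisfying Assumption 1 such that every algorithm has, on some member,
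$$\mathbb E\,{\tt Regret}\gtrsim\Psi/\log T .$$

**Remark:** *i)* For $p>2$, the second term of $\Psi$ is $o(\sqrt T)$. With $B$ constant, the leading term is at most of order $\sqrt{(C_{\tt cw}\,d)^{1/p}\,T}$. Thus the exponent $1/p$ that Liu et al. place on $C_{\tt cw}$ can be placed on $d$ as well. The algorithm does not need to know $p$, $C$ or $B$.

*ii)* For $p=2$, $\Psi$ is of order $\sqrt{CBdT}$, so their bound is optimal. The exponent of $d$ in the leading term is discontinuous there. It equals $\frac12$ at $p=2$ and tends to $\frac14$ as $p$ decreases to 2.

*iii)* For $p<2$, no algorithm attains their bound, even with $B$ and $C$ constant. Their proof uses $\sum\mu^{1-1/p}\le\sum\sqrt\mu$, which requires $p\ge2$. Requiring $\mu$ to attain the infimum that defines $C_{\tt cw}$ does not restore the bound. If $K\le B^2$ is an integer, give $s_1$ a total of $K$ identical actions in our instances and take $\mu_1$ uniform. Step 1 then forces $C_{\tt cw}\ge C^p$, so our $\mu$ attains the infimum.

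**Proof sketch:** For (a), sort the pairs by $\mu_h$ and let $G_h$ contain the first $A$. Every occupancy measure lies below $C\mu_h^\theta$, and it can exceed a $d^{-1/p}$ fraction of this envelope on at most $d$ pairs. The pointwise tests handle those pairs. Balancing $dA$ against the mass outside $G_h$ gives the second term of $\Psi$. For (b), independent bandits give the first term and the hidden-curve MDPs give the second.

## 5 Minimax regret under partial/rest coverage

Theorem 1 of Liu et al. (2023) states the regret bound
$$\widetilde{\mathcal O}\Big(H\Big(\sqrt{c_1P_{\tt cov}}+\frac{P_{\tt out}}{\sqrt{P_{\tt cov}}}\Big)\sqrt{dT}\Big). \tag{3}$$
Its advantage over ordinary coverability comes from the division by $\sqrt{P_{\tt cov}}$. The next result, proved in Appendix D, shows that no algorithm gains this factor.

**Theorem 2.** Let $P\ge8$, $R\ge0$ and $c_1\ge1$.

(a) If $P_{\tt cov}=P$ and $P_{\tt out}^2\le R$, then $C_{\tt cov}\le\max\{c_1P,R\}$. Hence, under Assumption 1, Algorithm 1 has
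$$\mathbb E\,{\tt Regret}\lesssim H\iota\sqrt{(c_1P+R)dT}.$$

(b) Let $H\ge4$, $d\ge20\log T$ and $T\ge(P+R)d$. There are a class with $\log|\mathcal F|\le d$, a radius $\zeta$, and a family of MDPs satisfying Assumption 1 with $P_{\tt cov}=P$ and $P_{\tt out}^2\le R$ around an optimal reference policy, such that every algorithm has, on some member,
$$\mathbb E\,{\tt Regret}\gtrsim\sqrt{(P+R)dT/\log T}.$$

**Remark:** At $R=P^2$ and constant $c_1$, the bound (3) has order $\sqrt{PdT}$, whereas the minimax regret has order $P\sqrt{dT}$. The proof of (3) treats a pair that exceeds the threshold in one episode as having exceeded it in every earlier episode since its exploration phase ended. This fails when successive policies concentrate on different pairs.

**Proof sketch:** Part (a) holds because the $\ell^2$ norm dominates the $\ell^\infty$ norm. For (b), we use hidden-curve MDPs with $qA$ of order $P+R$, and choose $\zeta$ to make $P_{\tt cov}=P$. Only the hub contributes to $P_{\tt out}$, and the curve supplies the factor $d$.

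## 6 Conclusion

For $p>2$, $L^p$ coverage with $\sum\sqrt\mu$ bounded reduces the dependence of the regret on the size of the function class. For $p<2$, it does not ensure $\sqrt T$ regret. The partial/rest condition has the same worst-case rate as the coverability that it implies. The sharp dependence on $H$ remains open, as does the $L^p$ rate below the threshold on $T$ in Theorem 1(b). We have not addressed the hybrid and linear MDP results of Liu et al. (2023).

## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. arXiv:2401.09681, 2024a.
- P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024b.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
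- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
- A. Joffe. On a set of almost deterministic $k$-independent random variables. Annals of Probability, 1974.
- F. Liu, L. Viano, V. Cevher. What can online reinforcement learning with function approximation benefit from general coverage conditions? ICML, 2023. arXiv:2304.12886.
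- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
- K. Tan, Z. Xu. A natural extension to online algorithms for hybrid RL with limited coverage. arXiv:2403.09701, 2024.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023. arXiv:2210.04157.

# Appendix

## A Flowchart of the algorithm

Let $N_h^t(x)$ be the number of visits to $x$ at step $h$ before episode $t$. Let $\widehat{\mathbb P}_h^t(\cdot\mid x)$ be the empirical distribution of the next state over these visits. Define
$$\mathcal L_h^t(f,f')=\sum_{i<t}\big(f(x_h^i)-r_h(x_h^i)-V_{f'}(s_{h+1}^i)\big)^2 .$$

**Algorithm 1 (GOLF with pointwise tests).** Set $\beta=d+4\iota$. In episode $t=1,\dots,T$:

1. Let $\mathcal F^t$ consist of the $f\in\mathcal F$ that satisfy, for every $h$,
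$$\mathcal L_h^t(f_h,f_{h+1})-\min_{f'\in\mathcal F_h}\mathcal L_h^t(f',f_{h+1})\le\beta, \tag{4}$$
$$\big|f_h(x)-r_h(x)-\widehat{\mathbb P}_h^tV_{f_{h+1}}(x)\big|\le\sqrt{2\iota/N_h^t(x)}\quad\text{whenever }N_h^t(x)\ge1. \tag{5}$$
2. Choose $f^t\in\mathcal F^t$ to maximize $V_{f_1}(s_1)$. If $\mathcal F^t$ is empty, choose any $f^t\in\mathcal F$.
3. Play the greedy policy $\pi^t$ of $f^t$ and record the trajectory.

We write $\rho_h^t=\rho_h^{\pi^t}$, $\delta_h^t=f_h^t-\mathcal T_hf_{h+1}^t$ and $\psi_h^t=V_{f_h^t}-V_h^\star$.

## B Proofs for Section 3

### B.1 Proof of Proposition 1

The complement of the event in Lemma 1 (Appendix E) contributes at most 1 to the expected regret. On that event, put $e_t=\sum_h\rho_h^t[|\delta_h^t|]$.

**Step 1: the error $\psi$ is controlled by $e_t$.** Since $\pi^t$ is greedy, telescoping gives
$$V_{f_h^t}(s)-V_h^{\pi^t}(s)=\mathbb E_{\pi^t}\Big[\sum_{h'\ge h}\delta_{h'}^t(x_{h'})\,\Big|\,s_h=s\Big].$$
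Hence $\mathbb E_{\pi^t}|V_{f_h^t}(s_h)-V_h^{\pi^t}(s_h)|\le e_t$. Since $Q^\star\in\mathcal F^t$, we have $V_{f_1^t}(s_1)\ge V_1^\star(s_1)$, so the regret of episode $t$ is at most $e_t$.

Consider the policy that follows $\pi^t$ before step $h$ and acts optimally from step $h$ on. Its value is $V_1^{\pi^t}(s_1)+\mathbb E_{\pi^t}[V_h^\star(s_h)-V_h^{\pi^t}(s_h)]$, which cannot exceed $V_1^\star(s_1)$. So this expectation, whose integrand is nonnegative, is also at most $e_t$. The triangle inequality gives
$$\mathbb E_{\pi^t}|\psi_h^t(s_h)|\le2e_t\quad\text{for every }h. \tag{6}$$

**Step 2: decomposition.** Let $\varphi_h^t=\varphi_h^{\pi^t}$ and $\sigma_h^t=\rho_h^t-\varphi_h^t$, so that $\sigma_h^t\le\nu_h$. For the part $\varphi_h^t$, use Lemma 1(c) on $G_h$ and $|\delta_h^t|\le1$ elsewhere. With $b_h^t$ as defined in that lemma,
$$e_t\le\sum_h\Big(\sigma_h^t[|\delta_h^t|]+\varphi_h^t[b_h^t\mathbf 1_{G_h}]+\epsilon\Big)+\frac1{4H}\sum_h\mathbb E_{\pi^t}|\psi_{h+1}^t(s_{h+1})| .$$
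By (6), the last term is at most $e_t/2$. Therefore
$${\tt Regret}\le2\sum_{h,t}\Big(\sigma_h^t[|\delta_h^t|]+\varphi_h^t[b_h^t\mathbf 1_{G_h}]+\epsilon\Big). \tag{7}$$

**Step 3: the two sums.** Fix $h$. By Lemmas 1(b) and 2, and since $\beta\le5d\iota$,
$$\sum_t\sigma_h^t[|\delta_h^t|]\lesssim\iota\sqrt{dvT}.$$

The second sum in (7) is nonnegative, so we may bound its expectation without restricting to the good event. Call a visit to $x\in G_h$ in episode $t$ *counted* if $\rho_h^t(x)>\nu_h(x)$. Both $\pi^t$ and $b_h^t$ are determined before episode $t$. Thus $\mathbb E\sum_t\varphi_h^t[b_h^t\mathbf 1_{G_h}]$ equals the expected sum of $b_h^t(x_h^t)$ over counted visits.

Let $m(x)$ be the number of counted visits to $x$. At the $i$-th of them, $\max\{N_h^t(x),1\}\ge i/2$. The expected sum is therefore at most a constant times
$$\sum_{x\in G_h}\Big(\sqrt{\iota\,\mathbb E\,m(x)}+H\beta\iota\Big).$$
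On $G_h$, the function $\mathbb E\,m/T=\frac1T\sum_t\mathbb E\,\varphi_h^t$ is a convex combination of the $\varphi_h^\pi$. So the display is at most $\sqrt{\iota WT}+H\beta\iota A$. Substituting in (7) completes the proof. ∎

### B.2 Proof of Proposition 2

**The class.** For $h=H,\dots,1$, let $\mathcal F_h$ consist of all backups of members of $\mathcal F_{h+1}$ under all MDPs in the family. This class is complete for each MDP and takes values in $[0,1]$. For $h\ge4$ it has one member.

The members of $\mathcal F_3$ are indexed by pairs $(g',\kappa')$, and they satisfy $V_f=\frac12+\frac12\mathbf 1_{Z_{g'}}$ on $Z$. Under the MDP $(a^\star,g,\kappa)$, the backup of such a function at the hub equals
$$\frac12+\frac1{2L}\quad\text{for }a\ne a^\star,\qquad\frac12+\frac1{4L}+\frac{|Z_g\cap Z_{g'}|}{4M}\quad\text{for }a=a^\star .$$
Hence $|\mathcal F_2|\le A(M+1)\le L^2$. Step 1 is the same in every MDP, so $|\mathcal F_1|\le|\mathcal F_2|$.

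Taking $g'=g$ shows that each wrong action at the hub has optimality gap $\frac14-\frac1{4L}\ge\frac18$. The expected regret equals the expected sum of the gaps of the actions played. It is therefore at least $\frac18$ of the expected number of wrong hub actions.

**A coupling.** Draw $g$ and $\kappa$ independently and uniformly, and put $m=\lfloor An/4\rfloor$. Then $m\ge2n$ and $m\ge An/8$.

Let each hub visit consume a *ticket* $(z,y)\in Z\times\{0,1\}$. The next state is $z$, and the agent wins exactly when it then plays $y$. There are two lists of tickets, ordinary and special. An action $a\ne a^\star$ takes the next ordinary ticket. The action $a^\star$ chooses a list by a fair coin and takes its next ticket. We compare two runs.

- In the *null run*, all tickets are independent and uniform. The distribution of the agent's history does not depend on $a^\star$.
- In the *true run*, the ordinary tickets are the same, except that the bit is replaced by the winning action whenever $z\in Z_g$. The $i$-th special ticket is $\big((\alpha_i,g(\alpha_i)),\chi(\kappa(\alpha_i))\big)$, where the $\alpha_i$ are independent and uniform on $I$. This run realizes the MDP $(a^\star,g,\kappa)$.

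If $\alpha_1,\dots,\alpha_n$ are distinct, polynomial interpolation shows that the $2n$ values $g(\alpha_i),\kappa(\alpha_i)$ are independent and uniform. So the first $n$ special tickets of the two runs can be coupled to agree, except with probability $n^2/(2M)\le\frac1{16}$.

The points on the ordinary tickets are independent of $g$, and each lies on the curve with probability $1/L$. So the first $m$ ordinary tickets agree, except with probability $m/L\le\frac1{16}$. We use the same remaining randomness in both runs, including that of the agent.

**The regret.** Let $E_a$ be the event that the hub is visited at least $m$ times and that $a$ is played in at most $n$ of the first $m$ visits. The number of hub visits is binomial with mean $qT\ge\max\{4m,8\}$. By Chebyshev's inequality, it is at least $m$ with probability at least $\frac12$. At most $A/4$ actions are played more than $n$ times in $m$ visits. Hence, in the null run, some action $a^\star$ has $\Pr[E_{a^\star}]\ge\frac38$.

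Suppose that $E_{a^\star}$ holds in the null run and that the tickets above agree. Then the two runs coincide through the first $m$ hub visits. So $\Pr[E_{a^\star}]\ge\frac38-\frac18=\frac14$ in the true run. On $E_{a^\star}$ there are at least $m-n\ge An/16$ wrong hub actions. The expected regret, averaged over $(g,\kappa)$, is thus at least $\frac18\cdot\frac14\cdot\frac{An}{16}=\frac{An}{512}$. Some pair $(g,\kappa)$ attains this bound. ∎

## C Proofs for Section 4

Put $\Gamma=CB^{2\theta}=(KB^2)^\theta$, and note that $\frac p{3p-2}=\frac1{1+2\theta}$.

### C.1 Proof of Theorem 1(a)

If $T\le d$, then $\Psi\ge T$ and the claim is trivial. Otherwise set
$$A=\big\lceil(\Gamma T/d)^{1/(1+2\theta)}\big\rceil,\qquad\epsilon=\Gamma A^{-2\theta},\qquad\text{so that}\quad\epsilon T\le dA\le2\Psi .$$

Fix $h$. Number the pairs in the support of $\mu_h$ by decreasing mass, and write $\mu_j$ for the $j$-th mass. Then $\sqrt{\mu_j}\le B/j$. Put $u_j=(K\mu_j)^\theta=C\mu_j^\theta$. Definition 1 says that every occupancy measure $\rho$ satisfies
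$$\sum_j(\rho_j/u_j)^p\le1. \tag{8}$$
Let $G_h$ consist of the first $A$ pairs. For an integer $k\ge0$ to be chosen, define
$$\nu_j=\begin{cases}0,&j\le\min\{k,A\},\\ d^{-1/p}u_j,&k<j\le A,\\ A\epsilon\sqrt{\mu_j}/B,&j>A,\end{cases}\qquad\quad U=\sum_{k<j\le A}u_j .$$
Then $d\|\nu\|_1\le d^\theta U+dA\epsilon$. We check the hypotheses of Proposition 1 on the three ranges. Below, $\varphi$ is a convex combination as in that proposition.

**Range $j>A$.** Here $K\mu_j/\nu_j\le KB^2/(A^2\epsilon)=\epsilon^{1/(p-1)}$. If $\rho_j>\nu_j$, then
$$\rho_j\le\frac{\rho_j^p}{\nu_j^{p-1}}=\Big(\frac{\rho_j}{u_j}\Big)^p\Big(\frac{K\mu_j}{\nu_j}\Big)^{p-1}\le\epsilon\Big(\frac{\rho_j}{u_j}\Big)^p .$$
By (8) and averaging, $\sum_{j>A}\varphi_j\le\epsilon$.

**Range $k<j\le A$.** If $\rho_j>\nu_j$, then $\rho_j/u_j\le d^\theta(\rho_j/u_j)^p$. Hence $\sum_{k<j\le A}\varphi_j/u_j\le d^\theta$. By Cauchy–Schwarz,
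$$\sum_{k<j\le A}\sqrt{\varphi_j}\le\sqrt{d^\theta U}.$$

**Range $j\le k$.** By convexity, $\varphi$ also satisfies (8). Hölder's inequality with exponents $2p$, $1/\theta$, $2p$ gives
$$\sum_{j\le k}\sqrt{\varphi_j}\le\Big(\sum_j(\varphi_j/u_j)^p\Big)^{\frac1{2p}}\Big(\sum_j\sqrt{K\mu_j}\Big)^{\theta}k^{\frac1{2p}}\le\sqrt{\Gamma k^{1/p}} .$$

Since $\sqrt{dA\epsilon T}\le dA$, Proposition 1 now yields
$$\mathbb E\,{\tt Regret}\lesssim H^2\iota^2\Big(dA+\max_h\sqrt{(d^\theta U+\Gamma k^{1/p})\,T}\Big).$$

**Case $p\le2$.** Take $k=0$. As $2\theta\le1$, concavity gives $U\le CB^{2\theta}A^{1-2\theta}=A\epsilon$. The square root is then at most $dA$.

**Case $p>2$.** Three choices give the three terms of $D$.

- Take $k=0$. Writing $\mu_j^\theta=(\sqrt{\mu_j})^{2/p}\mu_j^{1-2/p}$ and using Hölder's inequality gives $d^\theta U\le CB^{2/p}d^\theta$.
- Take $k=\lfloor d\rfloor$. For $j>k$ we have $\mu_j^\theta\le\sqrt{\mu_j}\,(B/d)^{2\theta-1}$. Hence $U\le\Gamma d^{1-2\theta}$ and $d^\theta U+\Gamma k^{1/p}\le2\Gamma d^{1/p}$.
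- By Jensen's inequality, $\rho[\rho/\mu]\le\big(\rho[(\rho/\mu)^{p-1}]\big)^{1/(p-1)}\le K$. So (8) also holds with $(p,u_j)$ replaced by $(2,\sqrt{K\mu_j})$. Make this replacement on the range $j\le A$, with $k=0$, and leave $\nu_j$ unchanged for $j>A$. The term $d^\theta U$ becomes at most $B\sqrt{Kd}$.

The best of the three choices proves the claim. ∎

### C.2 Proof of Theorem 1(b)

Both constructions use the following calculation. Suppose that at some step the sink has $\mu$-mass at least $\frac12$. Suppose also that the other pairs have total occupancy $q$ and density ratio at most $q/w$, where $q\le\frac12(Kw)^\theta$. Since $C\ge2$,
$$\sum_x\frac{\rho(x)^p}{\mu(x)^{p-1}}\le2^{p-1}+q^pw^{1-p}\le2^{p-1}+(C/2)^p\le C^p. \tag{9}$$
At a step with at most two pairs, the uniform distribution satisfies Definition 1. It suffices to match each term of $\Psi$ separately, and then use the family for the larger term.

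**The second term.** Use the hidden-curve family with
$$n=\Big\lfloor\frac d{20\log T}\Big\rfloor,\qquad A=\Big\lfloor\Big(\frac{\Gamma T}{8n}\Big)^{\frac1{1+2\theta}}\Big\rfloor,\qquad q=\frac{An}T,\qquad M=8n^2,$$
and with $L$ the power of two in $[4An,8An)$.

We have $1\le n\le d/8$ and $\Gamma T/(8n)\ge B^{10}d^9$. As $\frac1{1+2\theta}\ge\frac13$, it follows that
$$A\ge B^2d^3\ge\max\{B^2,512n^3\}.$$
In particular, (1) holds. Since $\Gamma\le(T/n)^{2\theta}$, we have $A\le T/n$ and $q\le1$. Also $L\le8T\le T^3$, so $\log|\mathcal F|\le18n\log T\le d$.

Put $w=B^2/(4A^2)$. The choice of $A$ gives $q\le\Gamma A^{-2\theta}/8\le\frac12(Kw)^\theta$. Define $\mu$ as follows, giving all remaining mass to the sink.

- At step 2, give each hub pair mass $w$. These masses sum to at most $\frac14$, and their square roots sum to $B/2$.
- At step 3, give each pair $(z,a)$ mass $w\,\omega(z)$. These masses sum to $4w\le\frac14$. There are $2ML\le128An^3\le A^2/4$ such pairs, so by Cauchy–Schwarz their square roots sum to at most $B/2$.

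At both steps, $\sum\sqrt\mu\le1+B/2\le B$. Off the sink the density ratio is at most $q/w$, by (2) in the case of step 3. So (9) shows that every MDP in the family is $(p,C,B)$-covered. Since $n\ge d/(40\log T)$, Proposition 2 gives expected regret at least
$$\frac{An}{512}\gtrsim\frac d{\log T}\Big(\frac{\Gamma T}d\Big)^{\frac1{1+2\theta}} .$$

**The first term.** If $p\le2$, then $\sqrt{DT}\le d(\Gamma T/d)^{1/2}$, which is at most the second term of $\Psi$. So assume $p>2$. Put
$$k=\lfloor d/\log T\rfloor,\qquad N_0=\max\{B^2,B\sqrt{Kk},k\},\qquad A=\lceil N_0/k\rceil+1,\qquad N=kA .$$
Then $N_0\le N\le3N_0\le3KB^2d$. Set $w=kB^2/(4N^2)$ and $q=\frac12(Kw)^\theta$. We have $1/(8N^2)\le q\le\frac12$ and $T\ge8N^3$, so $qT\ge N$.

Use the family of Lemma 3, for which $\log|\mathcal F|=k\log A\le d$. At step 2, give mass $w/k$ to each of the $N$ pairs off the sink. These masses sum to at most $\frac14$, and their square roots sum to $B/2$. Each such pair has occupancy at most $q/k$, so (9) applies and the family is $(p,C,B)$-covered.

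Finally,
$$Nq\ge\tfrac1{24}(KkB^2)^\theta N_0^{1-2\theta}.$$
As $1-2\theta<0$, the product $(KkB^2)^\theta N_0^{1-2\theta}$ is the minimum of its values at the three candidates for $N_0$. These values are $CB^{2/p}k^\theta$, $B\sqrt{Kk}$ and $CB^{2\theta}k^{1/p}$. Hence $Nq\gtrsim(k/d)D\gtrsim D/\log T$. Lemma 3 gives expected regret $\gtrsim\sqrt{DT/\log T}$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 2(a)

For $\pi\in\mathcal M$ we have $\rho_h^\pi\le\bar\rho_h\le P\hat\mu_h$. For $\pi\notin\mathcal M$, each ratio $\rho_h^\pi(x)/\hat\mu_h(x)$ is either at most $c_1P$ or a coordinate of a vector with $\ell^2$ norm at most $R$. So $\nu_h=\max\{c_1P,R\}\,\hat\mu_h$ dominates every occupancy measure. Apply Proposition 1 with $G_h=\emptyset$ and $A=W=\epsilon=0$. ∎

### D.2 Proof of Theorem 2(b)

Let $\Lambda=\max\{P,R/2\}$ and $\lambda=(P-1)/(\Lambda-1)\in(0,1]$. Use the hidden-curve family with
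$$n=\Big\lfloor\frac d{20\log T}\Big\rfloor,\quad A=\Big\lfloor\sqrt{(\Lambda-1)T/n}\Big\rfloor,\quad q=\frac{\Lambda-1}{A-1},\quad M=\max\{8n^2,\lceil\Lambda\rceil\},$$
and with the least $L$ allowed by (1). From $T/n\ge8\Lambda$ we get $A\ge2\Lambda$ and $q\le\frac12$. Moreover, $qT\ge An$ and $L\le2T^2\le T^3$. Proposition 2 gives $\log|\mathcal F|\le d$ and expected regret at least
$$An/512\gtrsim\sqrt{(P+R)dT/\log T}.$$
It remains to compute the two coefficients. Let $\bar\pi$ be a deterministic optimal policy, and set $\zeta=2q\lambda$.

**Step 2 of the MDP.** A policy in $\mathcal M$ plays wrong hub actions with probability at most $\lambda$. Conversely, moving probability $\lambda$ from $a^\star$ to one other action changes each occupancy measure by at most $\zeta$. So $\bar\rho_2$ equals $1-q$ at the sink, $q$ at $a^\star$, and $q\lambda$ at each other hub action. Hence
$$\|\bar\rho_2\|_1=1+q\lambda(A-1)=P .$$

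**Step 3 of the MDP.** Under $\bar\pi$, the state $z$ has probability $q\omega(z)/2\le q/M\le q\lambda$. Changing the action at $z$ alone therefore gives a policy in $\mathcal M$. Thus $\bar\rho_3(z,a)\ge q\omega(z)/2$. By (2), $\rho_3^\pi\le2\bar\rho_3$ for every $\pi$, and $\|\bar\rho_3\|_1\le4$.

**The other steps.** At step 4, $\bar\pi$ maximizes the probability of the winning state and gives the sink probability at least $\frac12$. So $\rho_4^\pi\le2\bar\rho_4$ and $\|\bar\rho_4\|_1\le2$. Each remaining step has a single pair.

It follows that $P_{\tt cov}=P$. For $h\ne2$ we have $\rho_h^\pi\le8\hat\mu_h\le c_1P\hat\mu_h$, and at the sink in step 2 we have $\rho_2^\pi=P\hat\mu_2$. So only hub pairs contribute to $P_{\tt out}$.

If $\Lambda=P$, then $\zeta=2q$, every policy is in $\mathcal M$, and $P_{\tt out}=0$. Otherwise $\Lambda=R/2$. Each hub pair has $\hat\mu_2\ge q\lambda/P$, and their occupancies sum to $q$. Bounding the $\ell^2$ norm by the $\ell^1$ norm gives
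$$P_{\tt out}^2\le P/\lambda\le2\Lambda=R. \qquad∎$$

## E Auxiliary lemmas

These lemmas adapt known arguments. We include proofs because the exact forms matter.

**Lemma 1** (after Jin et al., 2021, and Azar et al., 2017). Under Assumption 1, with probability at least $1-1/T$, the following hold for all $t$, $h$ and $x$.

(a) $Q^\star\in\mathcal F^t$.

(b) $\sum_{i<t}\rho_h^i[(\delta_h^t)^2]\le6\beta$.

(c) With $N=\max\{N_h^t(x),1\}$ and $b_h^t(x)=3\sqrt{\iota/N}+4H\beta/N$,
$$|\delta_h^t(x)|\le b_h^t(x)+\frac1{4H}\,\mathbb P_h|\psi_{h+1}^t|(x).$$

*Proof.* Fix $h$, $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$, and let $\delta=f-\mathcal T_hf'$. Then
$$\mathcal L_h^t(f,f')-\mathcal L_h^t(\mathcal T_hf',f')=\sum_{i<t}Y_i,\qquad Y_i=\delta(x_h^i)^2-2\delta(x_h^i)\xi_i,$$
where $\xi_i=V_{f'}(s_{h+1}^i)-\mathbb P_hV_{f'}(x_h^i)$. Conditionally on the history through $x_h^i$, the variable $\xi_i$ is centered and lies in an interval of length 1. We use Hoeffding's lemma and the inequality $e^{-y/2}\le1-y/3$ on $[0,1]$. Conditionally on the earlier episodes, they give
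$$\mathbb E\,e^{-Y_i}\le\rho_h^i[e^{-\delta^2/2}]\le e^{-\rho_h^i[\delta^2]/3}.$$
By Ville's inequality and a union bound, except with probability $He^{-4\iota}$, all $t,h,f,f'$ satisfy
$$\mathcal L_h^t(f,f')-\mathcal L_h^t(\mathcal T_hf',f')\ge\tfrac13\sum_{i<t}\rho_h^i[\delta^2]-\beta .$$
Taking $f'=Q_{h+1}^\star$ shows that $Q^\star$ satisfies (4). If $f^t$ satisfies (4), then completeness bounds the left side at $(f_h^t,f_{h+1}^t)$ by $\beta$, which gives (b).

Next fix $h$ and an episode $i$, and condition on the history through the choice of $x=x_h^i$. The next states of this and all later visits to $x$ at step $h$ can be read from an i.i.d. sequence with distribution $\mathbb P=\mathbb P_h(\cdot\mid x)$. For $N\le T$, let $\widehat{\mathbb P}$ be the empirical distribution of its first $N$ terms. Every distribution $\widehat{\mathbb P}_h^t(\cdot\mid x)$ used by the algorithm arises from one of these $HT^2$ triples $(h,i,N)$, with $i$ the first visit to $x$.

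By Hoeffding's inequality, except with probability $2e^{-4\iota}$,
$$|(\widehat{\mathbb P}-\mathbb P)V_{h+1}^\star|\le\sqrt{2\iota/N}. \tag{10}$$
By Bernstein's inequality and a union bound, except with probability $2e^{-4\iota}$, every $\psi=V_{f'}-V_{h+1}^\star$ with $f'\in\mathcal F_{h+1}$ satisfies
$$|(\widehat{\mathbb P}-\mathbb P)\psi|\le\sqrt{\frac{2\beta\,\mathbb P|\psi|}N}+\frac{4\beta}{3N}\le\frac{\mathbb P|\psi|}{4H}+\frac{4H\beta}N. \tag{11}$$
Here we used $\psi^2\le|\psi|\le1$. The total failure probability is at most $5HT^2e^{-4\iota}\le1/T$.

By (10), $Q^\star$ satisfies (5). This proves (a), so $f^t\in\mathcal F^t$ and (b) follows. For a visited pair, adding (5), (10) and (11) gives (c). For an unvisited pair, $|\delta_h^t(x)|\le1\le b_h^t(x)$. ∎

**Lemma 2** (after Xie et al., 2023). Let $\sigma^1,\dots,\sigma^T$ be measures of mass at most 1, with $\sigma^t\le\nu$ and $\|\nu\|_1\le v$. Put $\tilde\sigma^t=\sum_{i<t}\sigma^i$. If $|\delta^t|\le1$ and $\tilde\sigma^t[(\delta^t)^2]\le6\beta$ for all $t$, then
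$$\sum_t\sigma^t[|\delta^t|]\le\sqrt{2vT}+\sqrt{12\beta vT\log T}.$$

*Proof.* Discard the points with $\nu(x)=0$. The terms $(t,x)$ with $\tilde\sigma^t(x)<\nu(x)$ contribute at most $\min\{2v,T\}\le\sqrt{2vT}$. For the remaining terms, put $y_t(x)=\sigma^t(x)/\tilde\sigma^t(x)\le1$. By Cauchy–Schwarz, they contribute at most
$$\sqrt{6\beta T}\,\Big(\sum_x\nu(x)\sum_{t:\,\tilde\sigma^t(x)\ge\nu(x)}y_t(x)\Big)^{1/2}.$$
Since $y_t\le2\log(1+y_t)=2\log(\tilde\sigma^{t+1}/\tilde\sigma^t)$, the inner sum is at most $2\log T$. ∎

**Lemma 3** (after Auer et al., 2002, and Agarwal et al., 2012). Let $A\ge2$, $N=kA$ and $qT\ge N$, and put $\Delta=\sqrt{N/(32qT)}$. Consider the following MDPs, indexed by $(a_1,\dots,a_k)\in\{1,\dots,A\}^k$.

- From $s_1$, the agent moves to each of $k$ states with probability $q/k$, and otherwise to the sink.
- State $i$ has $A$ actions. The action $a_i$ wins with probability $\frac12+\Delta$, and every other action wins with probability $\frac12$.
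- A win leads to a state that pays 1, and a loss leads to the sink.

These MDPs have a common Bellman-complete class of size $A^k$. Every algorithm has $\mathbb E\,{\tt Regret}\gtrsim\sqrt{NqT}$ on one of them.

*Proof.* Let $\mathcal F_2$ consist of the $A^k$ functions $Q_2^\star$. They all have the same $V_f$, so singleton classes suffice at the other steps.

Draw the $a_i$ independently and uniformly. Fix $i$ and the indices $a_j$ for $j\ne i$, and let $n_a=\sum_t\pi^t(a\mid i)\le T$. Write $\mathbb E_a$ for the expectation when $a_i=a$, and $\mathbb E_0$ when every action at state $i$ wins with probability $\frac12$.

Since $\Delta\le\frac14$, the chain rule bounds the KL divergence from the second distribution of histories to the first by $4\Delta^2(q/k)\,\mathbb E_0n_a$. Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_an_a\le\frac TA+T\sqrt{\frac{2\Delta^2qT}N}\le\frac{3T}4 .$$
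So state $i$ contributes at least $\Delta(q/k)T/4$ to the average regret. Summing over $i$ gives $\Delta qT/4\gtrsim\sqrt{NqT}$. ∎
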